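# Exact Area Weights for Weighted Rectangles Partitions

Claude

*Autonomous unpublished manuscript*

The weighted rectangles partitioning (WRP) problem asks for a maximum-weight partition of a set of pixels into rectangles. Among all weights that depend only on the area of a rectangle, those are determined for which the linear relaxation has no integrality gap on any problem field. There are two families: affine functions of the area, and weights under which no rectangle is worth more than its best partition into dominoes and single pixels. For every other area weight, a field with a gap is constructed. For these weights, large fields of independent random pixels have, with high probability, a gap proportional to their size.

**Keywords** Rectangle Partition, Linear Relaxation, Integrality Gap, Domino Packing

**Mathematics Subject Classification (2020)** 90C10, 90C27, 52C20

## 1 Problem Description

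We identify pixels with points of ℤ², and a *problem field* with its finite set B of active pixels. A rectangle of pixels is *active* if it is contained in B. A *bar* is a rectangle of width or height one, and a *domino* is a bar of two pixels. The WRP problem, introduced by Deuker and Friedrich [3], is to partition B into active rectangles of maximum total weight.

We study weights w(r) = F(|r|), where |r| is the area of r and F: {1, 2, …} → ℝ is an arbitrary function, called the *payoff*.

**Definition 1.** *A payoff is exact if, on every problem field, the set partitioning formulation of WRP and its linear relaxation have the same optimal value.*

### 1.1 Motivation

The balanced fields of [3] have no integrality gap for any weights. They are also very restricted: they contain no active 2×3 rectangle. In the slot machine game that inspired [3], the active pixels are random, so the field cannot be chosen. The payoffs can be. This suggests reversing the question: *which payoffs have no gap on any field?*

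Two examples are known. The payoff F(n) = ⌊n/2⌋ gives bipartite matching. The payoff F(n) = −1 minimizes the number of rectangles, and it is exact by a theorem of Kalinowski [6]. We prove that, apart from immediate modifications, these are the only exact payoffs. No monotonicity, convexity or rationality of F is assumed.

### 1.2 Related Problems

A partition into the fewest rectangles can be found in polynomial time; see the survey [4]. The closest result to ours is Kalinowski's theorem [6] that the linear relaxation of this problem has an integral optimal solution. We use it for sufficiency. Our contribution is necessity, which to our knowledge has not been studied.

Hanauer, Seybold and Unterweger [5] consider covers by rectangles with costs affine in the area. Beauquier, Nivat, Rémila and Robson [1] show that tiling with one horizontal and one vertical bar, each of at least two pixels, is NP-complete unless both are dominoes.

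Putting the value ½ on an odd cycle is a classical source of fractional solutions. It underlies balanced matrices [2] and the odd journeys of [3]. An odd cycle alone does not suffice here, because we cannot choose the weights. We combine odd cycles with prices on shared pixels, in the manner of Lagrangian relaxation.

### 1.3 Structure of this Work

Section 2.1 treats the two exact families. Sections 2.2–2.5 construct fields with a gap, and Section 2.6 combines them into the characterization, Theorem 1. Section 3 concerns random fields, and Section 4 lists open questions.

## 2 Characterizing Exact Payoffs

### 2.1 IP Formulation

With one variable for each active rectangle, WRP is the integer program

$$\max\Big\{\sum_r F(|r|)\,x_r \;:\; \sum_{r\ni b}x_r=1\ \ \forall b\in B,\quad x_r\in\{0,1\}\Big\}.$$

We write IP(B) for its value, and LP(B) for the value when only x_r ≥ 0 is required.

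Subtracting nF(1) from F(n) lowers both values by |B|F(1). We therefore **assume F(1) = 0** until Section 2.6. Any pixel that is not fully covered can then be filled by a 1×1 rectangle at no cost.

Let f(n) be the IP value of a bar of n pixels, with f(0) = 0. Then f(n) is the maximum of F(n) and the sums f(i) + f(n−i) for 0 < i < n. We put

$$d_n=f(n)-f(n-1)\ge 0,\qquad \lambda=f(2),\qquad t=f(3),\qquad s=f(4),$$

and z⁺ = max(z, 0). In particular, λ = F(2)⁺ and t ≥ λ.

**Proposition 1.** *If F is affine, or if F(n) ≤ λ⌊n/2⌋ for all n, then F is exact.*

*Proof.* Suppose the inequality holds. In a fractional solution, replace each rectangle r by ⌊|r|/2⌋ disjoint dominoes inside r. This gives a fractional matching in the bipartite adjacency graph of B. By integrality of the bipartite matching polytope [7], LP(B) is at most λ times the matching number, which is at most IP(B).

An affine F has the form c(n−1). If c ≤ 0, the first case applies. If c > 0, the objective equals c(|B| − Σx_r). By [6], the minimum of Σx_r over the relaxation is attained at an integral point for every B. □

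### 2.2 Links and Rings

**Definition 2.** *A link is a field L with two distinguished pixels a and b, its terminals. Let u₀, u_a, u_b, u_ab be the IP values of L with neither terminal, only a, only b, and both terminals present. The reduced values at prices (π, π′) are*

$$u_0,\qquad u_a-\pi,\qquad u_b-\pi',\qquad u_{ab}-\pi-\pi'.$$

*The link is joint at these prices if exactly the first and last values are maximal. It is split if exactly the two middle values are maximal.*

A *ring* is a union of a cyclic sequence of links with three properties: the second terminal of each link is the first terminal of the next, the links are otherwise disjoint, and every active rectangle lies in a single link.

**Lemma 1.** *Suppose that the terminals of a ring B have prices at which every link is joint or split. If the number of joint links is odd, then LP(B) > IP(B).*

*Proof.* Let W be the sum of the maximal reduced values of all links, plus the sum of all prices. In each link, take optimal partitions for its two maximizing states, each with coefficient ½. Every terminal is covered to extent ½ from either side. This is a fractional solution of value W.

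Given an integral partition, assign each piece to a link containing it. Every terminal is then assigned to exactly one link, so the weight is at most W. Equality requires every split link to receive one terminal and every joint link to receive zero or two. There are as many terminals as links, so exactly half of the joint links would receive two. This is impossible. □

A link has *increments* (α, β) if u_a = u_b = u₀ + α and u_ab = u₀ + α + β. By Definition 2, such a link is

- joint at (π, α+β−π) whenever α < π < β;
- split at (π, π) whenever β < π < α.

For n ≥ 2, let I_n be the bar of n pixels with its ends as terminals. Let T_n be the union of I₃ and a perpendicular bar of n pixels that ends in the middle pixel of I₃. Figure 1 defines three more links.

```
          .#.                          ..##b
          .#.      .##.      .##b      .###.
a##b      a#b      a##b      a##.      a##..

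I_4       T_3       K         S          D
```
Figure 1: Basic links. Dots are inactive pixels, and all other symbols are active.

**Lemma 2.**

*(i) I_n has increments (d_{n−1}, d_n).*

*(ii) For T_n, the values with zero, one and two terminals are f(n−1) plus d_n, max(d_n, λ) and max(d_n, t), respectively.*

*(iii) Let t ≥ 2λ, s ≥ t+λ and s > t. Then K, S and D have increments (0, λ), (0, (2t−s)⁺) and (t−λ, (2t−s)⁺), respectively.*

*Proof.* Part (i) is immediate. For (ii), assign the middle pixel to one of the two bars through it.

In (iii) we have F(4) = s. Each of the three links has no rectangle of area above four, and its rectangles of area four intersect pairwise. The table gives the values for zero, one and two terminals.

| | optimum with a piece of area 4 | upper bound without such a piece |
|---|---|---|
| K | s, s, s+λ | t, t+λ, t+λ |
| S | s, s, s | t, t+λ, 2t |
| D | s+λ, s+t, s+t | t+2λ, 2t+λ, 3t |

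The last column follows by counting pixels and using t ≥ 2λ, since neither K nor D∖{a, b} contains two disjoint bars of three pixels. The bounds 2t and 3t are attained by the rows. Taking maxima proves (iii). □

### 2.3 Explicit Fields with a Gap

A *gap field of order n* is a field B with LP(B) > IP(B) whose active rectangles all have area at most n.

```
..####.       ..###       ..######.
.###.#.       #####       ..#....#.
###..#.       ###.#       #####..#.
##.####       #...#       ..#.#..#.
#..#...       #####       ..#.#####
####...       #....       ....#....
...#...                   ....#....
```
Figure 2: The three fields of Lemma 3, for m = 4, m = 5 and m = 5.

**Lemma 3.** *Let t = 0, and suppose that F takes its first positive value at m. Then there is a gap field of order m+1.*

*Proof.* We have m ≥ 4, and only rectangles of area at least m contribute to IP.

*Case 1: m = 4.* The left field of Figure 2 has nine rectangles of area four and no larger ones. Their intersection graph is a 9-cycle. Hence IP = 4F(4), while LP ≥ 9F(4)/2.

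*Case 2: m ≥ 5, and some composite n ∈ {m, m+1} satisfies F(n) ≥ F(m).* Write n = gh with g ≥ 3 and h ≥ 2. Take the union of

$$R=\{1,\dots,g\}\times\{1,\dots,h\},\qquad R'=\{g,\dots,2g-1\}\times\{h,\dots,2h-1\}$$

and three bars of m pixels. The bar V runs down from (1, h), the bar V′ runs down from (2g−1, 2h−1), and the bar H runs right from (1, −1). Both 2g−1 and 2h+1 are at most n−1 ≤ m. Thus the intersection graph of H, V, R, R′, V′ is a 5-cycle.

The only other rectangle that can have area at least m is the whole row y = h. Its area is at most m, and it meets V, R, R′ and V′. Therefore IP = F(n) + F(m), while LP ≥ F(n) + 3F(m)/2.

*Case 3: m ≥ 5 is prime and F(m+1) < F(m).* Take the bar {0, …, m}×{0} and five bars of m pixels. Three run down from (0, 0), (m, 0) and (2, −2), one runs left from (2, −2), and one runs right from (2, −4). The only rectangle of area above m is the first bar, which is worth less than a sub-bar of m pixels. The seven rectangles of area m have a 7-cycle as intersection graph. So IP = 3F(m), while LP ≥ 7F(m)/2. □

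```
                ..o#o....       ...#....
                ..#.##...       ..o#o...
..o##o..        o#o.###..       ..#.##..
..#..#..        #....##..       ..#.##..
o#o..oo#        o#o...o#o       o#o..oo#
#.....#.        ..#.....#       #.....#.
o#o.o#o.        ..o#o.o#o       o#o.o#o.
..#.#...        ....#.#..       ..#.#...
..o#o...        ....o#o..       ..o#o...

s < 3t/2        s > 3t/2        s = 3t/2
```
Figure 3: The rings of Lemma 4. Terminals are marked by o.

**Lemma 4.** *If t > 2λ, there is a gap field of order 4.*

*Proof.* Let J be the bar of three pixels with a at an end and b in the middle. It has u₀ = u_a = 0, u_b = λ and u_ab = t. Thus I₃ and J, traversed in either direction, are joint at (π, t−π) whenever λ < π < t−λ. We use the rings in Figure 3.

For s < 3t/2, the ring consists of I₄, J and ten copies of I₃. Give every terminal the price t/2. The link I₄ has increments (t−λ, s−t) and is split. The other eleven links are joint.

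For s > 3t/2, the ring consists of D and thirteen copies of I₃. At price t/2, the link D is split by Lemma 2, and the others are joint.

For s = 3t/2, put η = t/2 − λ and π = (t+η)/2. The ring consists of I₄, T₂, S, J and eight copies of I₃, in this order. The first three have increments

$$(t/2+\eta,\ t/2),\qquad (0,\ t/2+\eta),\qquad (0,\ t/2).$$

So I₄ is split at (π, π), T₂ is joint at (π, η/2), and S is joint at (η/2, t−π). The other nine links are joint at prices that alternate between t−π and π, ending at π.

In all three cases Lemma 1 applies. □

### 2.4 Closing a Sequence of Links

It remains to treat 0 < λ ≤ t ≤ 2λ. After scaling, **assume λ = 1 and 1 ≤ t ≤ 2** in Sections 2.4 and 2.5. The number of links we need now depends on F. We show that parity conditions suffice to arrange them into a ring.

Draw a link so that the only neighbor of a is on its right and the only neighbor of b is on its left. Its *length* is the sum of the coordinates of b−a. For σ, τ ∈ {±1}, consider the infinite staircases

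$$a,\ a+(0,\sigma),\ a+(-1,\sigma),\ a+(-1,2\sigma),\ \dots$$

$$b,\ b+(0,\tau),\ b+(1,\tau),\ b+(1,2\tau),\ \dots$$

They *fit* if the link and the two staircases overlap only in a and b, and any two adjacent pixels of the union lie in a common one of these three parts.

**Definition 3.** *A link has shape U if staircases with σ = τ fit, and shape Z if staircases with σ = −τ fit.*

The links I₂ and D have shape Z. The links T_n and K have shape U, with lengths 2 and 3. For n ≥ 3, the link I_n may be given either shape.

**Lemma 5.** *Consider a cyclic sequence of links, each with a chosen shape. Suppose that the terminals have prices in (0, 1), at least one outside {t−1, 2−t}, at which every link is joint or split. Suppose also that*

*(i) the number of links, the number of links of shape U, and the total length are even;*

*(ii) the number of joint links is odd.*

*If the active rectangles of the links have area at most n, where n ≥ 3, then there is a gap field of order n.*

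*Proof.* Traversing a link with its staircases, we turn left or right at each terminal. For shape U, the two turns agree, and the diagonal direction of the staircase rotates by 90° in the same sense. For shape Z, the turns are opposite and the direction is preserved. By (i), the number of Z-links is even. So we can label the terminals of the sequence "left" or "right" in accordance with these rules. The number ω of left U-links minus the number of right U-links is even.

*Step 1: we may assume ω = 4.* At any price ξ ∈ (0, 1) other than t−1, we can insert two U-links that return to price ξ. If ξ > t−1, use two split copies of I₃. If ξ < t−1, use two joint copies of T₂, with price t−1−ξ between them.

Choose a terminal with price π ∉ {t−1, 2−t}. We can insert such a pair there directly. We can also insert it at price 1−π, between two joint copies of I₂. One operation raises ω by two and the other lowers it by two. Both preserve the hypotheses, so repeating them gives ω = 4.

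*Step 2: a polygon.* Every cyclic sequence of right-angle turns with four more left than right turns belongs to a simple polygon. This is well known; see [8]. For a proof, delete two consecutive opposite turns, realize the rest by induction starting from a rectangle, and restore the two turns as a small step in one side.

Take such a polygon for the U-links, with diagonal sides. Mark points on its sides for the Z-links, in the correct order. We may assume that all corners and marked points are integral. Enlarge the polygon by a large integer factor.

*Step 3: the ring.* The eight symmetries of the square allow us to place each link with its prescribed incoming direction and turn. Join consecutive links by a staircase with the same displacement as the corresponding polygon segment. It has an even number of steps. As the turns at its ends agree, it is part of a fitting staircase of both links.

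The resulting chain fails to close by the sum of the vectors b−a of the placed links. This vector is independent of the enlargement factor and has even coordinate sum by (i). It is therefore an integer combination of (1, 1) and (1, −1). We cancel it by changing the lengths of two perpendicular staircases by bounded even amounts.

Every part stays within bounded distance of its place on the polygon. For a large factor, contacts can therefore occur only among a link and its two staircases, and these fit. In particular, every cycle of adjacent pixels through a terminal runs around the whole chain, so no active 2×2 square contains a terminal. The same holds for each staircase pixel. Since the chain turns at all these pixels, a rectangle containing one of them is a bar that ends there.

Regarding each staircase step as a copy of I₂, we have thus obtained a ring. Along each staircase, alternate the prices ξ and 1−ξ, starting with the price at its ends. This adds an even number of joint links, and Lemma 1 applies. □

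Some links are split only on a short price interval. The next lemma lets us reach such an interval.

**Lemma 6.** *Let 0 < θ < 1, and let the link X have increments (0, 1−θ) or (θ, 1). Let k ≥ 0 be an integer with kθ < 1, and put π_k = (1+kθ)/2. Then k copies of X and k+1 copies of I₂ form a sequence of joint links that starts and ends at price π_k, with all prices in (0, 1).*

*Proof.* Let θ < ξ < 1. In the first case, the pair (I₂, X) is joint at the prices ξ, 1−ξ, ξ−θ. In the second case, the pair (X, I₂) is joint at the prices ξ, 1+θ−ξ, ξ−θ. After k pairs the price is π_k − kθ = 1−π_k. A final copy of I₂ returns it to π_k. □

For k = 0, this sequence is the single link I₂ at price ½, and no link X is needed.

### 2.5 The Remaining Payoffs

**Lemma 7.** *If 1 < t < 2, there is a gap field of order 3.*

*Proof.* Put θ = 2−t. The link T₂ has increments (0, 1−θ), and I₃ is split at every price in (1−θ, 1). This interval contains π_k exactly when 1/θ − 2 < k < 1/θ. For such a k, take the sequence of Lemma 6 with X = T₂ and append I₃. The total length has the parity of k+1.

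We can choose k odd unless 1/θ is an odd integer 2i+1 ≥ 3. In that case take k = 2i. After i pairs the price is ½, and the next link is I₂. Replace it by T₃, which has increments (θ, 1−θ) and is also joint at (½, ½).

In both cases the total length is now even. Also k ≥ 1, so π_k > max(θ, 1−θ). Choose the shape of I₃ to make the number of U-links even, and apply Lemma 5. □

```
                          ..##b
a###.        a###b        ..#..
.##..        .#...        a###.
.###.        .#...        .#.#.
..##.        .#...        .##..
.###b        .##..        ##...

 M_6          E_5          E_4
```
Figure 4: Links used in Lemmas 8 and 9.

**Lemma 8.** *Let t = 2, and suppose that j ≥ 4 is the first index above 1 with d_j ≠ 1. Then there is a gap field of order j+1.*

*Proof.* Let n ∈ {j, j+1} be the smallest composite number that is at least j. Note that I₂ and T₂ both have increments (0, 1).

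*Case 1: d_i < 1 for some i ∈ {j, n}.* Take the smallest such i and put θ = 1−d_i ∈ (0, 1]. Since d_{i−1} ≥ 1, the link I_i is split at every price in (1−θ, 1). The link T_i has increments (θ, 1).

Let k be the largest integer with kθ < 1. Then 1−θ/2 ≤ π_k < 1. Take the sequence of Lemma 6 with X = T_i and append I_i. If the total length is odd, replace one I₂ by T₂. Choose the shape of I_i to make the number of U-links even, and apply Lemma 5.

*Case 2: d_j > 1 and d_n ≥ 1.* Put e(i) = f(i) − (i−1), δ = e(n) and θ = d_j − 1. Then

$$e(i)=0\ \ (1\le i\le n-2),\qquad 0\le e(n-1)\le\delta,\qquad 0<\theta\le\delta.$$

It follows that f is strictly superadditive up to n, so F = f on {1, …, n}.

We first construct a link M_n of shape Z with increments (1, (1−δ)⁺) and no rectangle of area above n. For n = 4, take D. Otherwise write n = gh with g ≥ 2 and h ≥ 3. Let M_n consist of

$$R=\{1,\dots,g\}\times\{0,\dots,h-1\},\qquad R'=\{g,\dots,2g-1\}\times\{1-h,\dots,0\},$$

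the pixels c = (g+1, h−1) and c′ = (g−1, 1−h), and the terminals a = (0, h−1) and b = (2g, 1−h). It is symmetric about (g, 0). Staircases going up from a and down from b fit.

Each active rectangle lies in R, in R′, in the column x = g, or in the top, middle or bottom row. Only R, R′ and the whole column x = g can have area above n−2. Call these three *large*. They all contain (g, 0), so a partition uses at most one. The weight of a partition is its number of pixels minus its *cost*, where the cost is the number of pieces, less e(|r|) if a large piece r is used.

Every partition has at least five pieces. Indeed, the pieces containing c and c′ lie in the top and bottom rows. Suppose that only two pieces meet the rows y = −1, 0, 1. One contains (1, 1) and the other contains (2g−1, −1). Neither (1, 0) nor (g, 1) can lie in the second, so the first contains both, and hence contains (g, 0). By symmetry, so does the second, a contradiction.

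If a is absent, cost 5−δ is attained by R, the pixel c, the bottom row, and two pieces for the rest of R′. This is optimal, and by symmetry the same cost is optimal if b is absent.

If both terminals are present, a large piece separates a from c or b from c′. This forces six pieces, and adding {a} to the preceding partition attains cost 6−δ. Without a large piece, cost 5 is attained by the top row, the bottom row, the rest of R, and two further pieces. The optimal costs for zero, one and two terminals are thus 5−δ, 5−δ and min(5, 6−δ). This gives the claimed increments.

Again let k be the largest integer with kθ < 1. If θ ≥ 1, then k = 0. Otherwise T_j has increments (0, 1−θ). In both cases (1−δ)⁺ < π_k < 1. Take the sequence of Lemma 6 with X = T_j and append the split link M_n.

Since s ≥ 3, the link K also has increments (0, 1). The place of one copy of I₂ can therefore be filled by I₂, by T₂, by K, or by all three in succession. These options have lengths 1, 2, 3, 6 and contain 0, 1, 1, 2 links of shape U. They realize all four parity combinations, and each consists of an odd number of joint links. One of them satisfies the hypotheses of Lemma 5. □

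**Lemma 9.** *Let t = 1, and suppose that n is the first index with F(n) > ⌊n/2⌋. Then there is a gap field of order n.*

*Proof.* We have n ≥ 4. Put δ = F(n) − ⌊n/2⌋. Define a link E_n that contains the bars

$$H=\{1,\dots,n\}\times\{0\},\qquad V=\{2\}\times\{1-n,\dots,0\}$$

and has a = (1, 0).

- For odd n, add the pixel (3, 1−n) and let b = (n, 0).
- For even n, add the pixels (3, 2−n), (1, 1−n), (n, −1), (n−1, 1), (n−1, 2), (n, 2) and b = (n+1, 2).

The link has even length, and it has shape U with both staircases going up. All active rectangles other than H and V have area below n, so they can be replaced by dominoes and single pixels without loss. A partition uses at most one of H and V.

The non-terminal pixels can be tiled by c dominoes, where c = n−1 for odd n and c = n+2 for even n. The terminals have the same checkerboard color. Hence the optimum without H and V is c, whichever terminals are present.

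Removing V leaves isolated pixels and one larger component. The largest number of disjoint dominoes in that component is (n−3)/2 for odd n and n/2+1 for even n, with or without b. So the optimum using V is always c−1+δ.

For odd n, using H requires both terminals and leaves a path of n pixels. The value is c+δ. For even n, using H requires a. It leaves a component of n+1 pixels holding n/2 dominoes, an isolated pixel, and a path of four pixels if b is present and three otherwise. The value is c+δ with b and c−1+δ without it.

Therefore u₀ = u_a = u_b = c + (δ−1)⁺ and u_ab = c+δ. The increments are (0, min(δ, 1)), so E_n is joint at (π, π) for π = min(δ, 1)/2. The link I₃ has increments (1, 0) and is split at the same prices. Apply Lemma 5 to the sequence (E_n, I₃), giving both links shape U. □

### 2.6 The Characterization

We now drop all normalizations.

**Theorem 1.** *A payoff F: {1, 2, …} → ℝ is exact if and only if at least one of the following holds:*

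*(a) F is affine;*

*(b) F(n) ≤ nF(1) + ⌊n/2⌋ (F(2) − 2F(1))⁺ for all n.*

*Moreover, if the restriction of F to {1, …, N} satisfies neither (a) nor (b), then some field has an integrality gap and no active rectangle of area above N+1.*

*Proof.* Both conditions are unchanged by subtracting nF(1) and by positive scaling, so the normalizations above are allowed. Sufficiency is Proposition 1.

Suppose that both conditions fail on {1, …, N}. Then N ≥ 3. Since t ≥ λ ≥ 0, exactly one of the following cases occurs.

- If t = 0, the failure of (b) gives an index m ≤ N as in Lemma 3.
- If t > 2λ, Lemma 4 applies.
- If λ < t < 2λ, Lemma 7 applies.
- If t = 2λ > 0, scale to λ = 1. If d₂ = … = d_N = 1, then F(n) = n−1 for n ≤ N, contrary to the failure of (a). So Lemma 8 applies with j ≤ N.
- If t = λ > 0, the failure of (b) gives an index n ≤ N as in Lemma 9.

Each case yields a gap field of order N+1. □

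The bound N+1 cannot be replaced by N. Let N be an odd prime, let F(N) = 1, and let all other values be zero. If no active rectangle has area above N, each pixel lies in at most one horizontal and one vertical bar of N pixels. The packing matrix of these bars is then totally unimodular, and there is no gap.

As an example, F(n) = n^α is exact if and only if α ≤ 1. The two exact families also cannot be mixed: no proper convex combination of n−1 and ⌊n/2⌋ is exact.

## 3 Random Problem Fields

The fields constructed above are special, but large random fields contain many copies of them.

**Corollary 1.** *Fix 0 < ρ < 1 and a payoff F that satisfies neither (a) nor (b). Let each pixel of a p×q grid be active independently with probability ρ. There is a constant γ > 0, depending only on F and ρ, such that LP(B) − IP(B) ≥ γpq with probability tending to one as p, q → ∞.*

*Proof.* By Theorem 1, some k×k pattern with an inactive border has a positive gap. The grid contains ⌊p/k⌋⌊q/k⌋ disjoint windows of this size. They show the pattern independently, each with the same positive probability. By the law of large numbers, a fixed positive fraction of them do so with probability tending to one. The gap is non-negative and additive over the connected components of B, which proves the claim. □

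## 4 Conclusion and Possible Extensions

Among weights that depend only on area, domino matching and minimum rectangle partition account for all cases in which the linear relaxation of WRP gives the optimal value on every field. Any other payoff has a gap on almost all large fields.

Two questions remain open here. First, an integrality gap does not imply computational hardness. We do not know whether WRP is NP-hard for every non-exact payoff with efficiently computable rational values. The links above could serve as wires in a reduction, but branching gadgets would also be needed.

Second, Theorem 1 does not cover weights that depend separately on width and height. Further exact families exist in that setting. For example, if single pixels have weight zero and only horizontal bars have positive weight, the problem decomposes into interval problems on the rows. A natural next case is that of weights invariant under rotation.
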